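# Minimal Unions of Two Pattern Languages Are Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is a string of constants and variables, and its language consists of the words obtained by substituting nonempty words for the variables. Arimura, Shinohara and Otsuki showed how to find a minimal union of two tree pattern languages containing a given sample in polynomial time, and recorded the corresponding problem for string patterns as open. We prove that it has no algorithm at all, over any finite alphabet with at least two letters. Moreover, although unions of two pattern languages are inferable from positive data, every machine that infers them must overgeneralize, whatever fixed number of patterns it may use in a guess. Hence no such machine is conservative. Both results also hold for unions of a fixed number of patterns with three variables each. The oracles that remove these obstructions are exactly those of PA degree, some of which are strictly weaker than the halting problem.

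## 1 Introduction

A learner that receives only positive examples cannot be contradicted once its guess is too general. The standard protection is to guess a *minimal* language containing the examples. Finding such a language is called the MINL problem. This paper concerns MINL for unions of string pattern languages.

For example, over the alphabet $\{a,b\}$, each of the patterns

$$bx,\qquad xb$$

defines a minimal pattern language containing $bb$ and $bbb$. Suppose that other examples call for a second pattern. If that pattern is $ax$, then $xb$ is the better choice, because

$$L(ax)\cup L(xb)\subsetneq L(ax)\cup L(bx).$$

If it is $xa$, then $bx$ is the better choice. We will show that a single fixed pattern can make choices of this kind uncomputable.

Angluin [1] proved that MINL is computable for single patterns. Shinohara [18] proved that unions of two pattern languages are inferable from positive data, and Wright [19] extended this to every fixed number of patterns. Polynomial time MINL algorithms were then found, under suitable assumptions on the alphabet, for unions of one-variable patterns [20], of tree patterns [4, 5], and of restricted regular patterns [6]. Each of them yields a *conservative* inference machine, which changes its guess only when an example contradicts it. Arimura, Shinohara and Otsuki [4], citing [18, 20], state as open whether minimal unions of string pattern languages can be computed in polynomial time.

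Two kinds of negative results are known. First, MINL for single patterns has no polynomial time algorithm unless P = NP; see Fernau, Manea, Mercaş and Schmid [9]. This reflects the hardness of membership, which disappears when the number of variables is bounded. Second, inclusion between pattern languages is undecidable [12], even for a fixed alphabet [10] and a bounded number of variables [7]. This does not settle MINL, since an algorithm may return any minimal language it likes. Indeed, Angluin's algorithm succeeds in spite of it.

We prove that MINL for unions of $k$ pattern languages over a finite alphabet is computable **if and only if $k=1$ or the alphabet has one letter**. The samples that cause the failure even have a least union containing them. Nevertheless, every algorithm covers one of them with infinitely many superfluous words. Allowing any fixed number of additional patterns does not help. The result persists for patterns with three variables when $k$ is a sufficiently large constant.

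We also show that no other strategy can replace MINL: every inference machine for these classes that guesses boundedly many patterns must overgeneralize. Angluin [2] separated inference from conservative inference by a class constructed for that purpose. Our result shows that, with patterns as guesses, the separation already occurs for unions of two pattern languages.

Finally, we determine exactly which oracles solve these problems. Some of them do not compute the halting problem, so no reduction from the halting problem could prove our results. We use a pair of recursively inseparable sets instead.

Our construction borrows two devices. Covering incorrect computations by patterns goes back to Jiang, Salomaa, Salomaa and Yu [12] and to Kucherov and Rusinowitch [14]. Merging several tests into one pattern by selector variables is the method of [12, 10, 7]. The new difficulty is that the learner, rather than the reduction, chooses the pattern to be tested. We therefore need tests that remain correct when copies of a computation are inserted at arbitrarily many places of the learner's choosing.

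## 2 Preliminaries

This section fixes notation and states the known results that we use.

### 2.1 String Pattern Languages

Let $\Sigma$ be a finite alphabet, and let $\sharp S$ denote the cardinality of a set $S$. A *pattern* is a nonempty string of letters of $\Sigma$ and variables. A *substitution* is a homomorphism that fixes the letters and maps each variable into $\Sigma^+$. The language $L(p)$ is the set of images of $p$ under substitutions. For a finite set $P$ of patterns, put $L(P)=\bigcup_{p\in P}L(p)$. We call $L(P)$ a *$k$-union* if $1\le\sharp P\le k$.

For $d\in\{1,2,\dots,\infty\}$, let $\mathcal{PL}_d(\Sigma)^k$ be the class of $k$-unions of patterns with at most $d$ distinct variables each. We omit $d$ when $d=\infty$. Membership in $L(P)$ is decidable, and it is decidable in polynomial time for each fixed finite $d$.

An *$a$-run* of a word is a maximal nonempty block of consecutive letters $a$.

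### 2.2 Inductive Inference from Positive Data

We use the model of Gold [11]. A *sample* is a nonempty finite subset of $\Sigma^+$. A *positive presentation* of $L$ is an infinite sequence whose set of terms is $L$. An *inference machine* is an effective procedure that reads a presentation and outputs guesses, which are finite sets of patterns. It is *$m$-bounded* if each guess has at most $m$ patterns. It *infers* a class $\mathbf C$ if, on every presentation of every $L\in\mathbf C$, its guesses converge to some $P$ with $L(P)=L$.

A machine is *consistent* if the language of each guess contains the words read so far. It is *conservative* if it keeps a guess as long as this containment holds. It *overgeneralizes* on a presentation of $L$ if it outputs a guess $P$ with $L(P)\supsetneq L$. A conservative machine would keep such a guess forever, so it never overgeneralizes on a language that it infers.

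**Definition 1.** *MINL for* $\mathbf C=\mathcal{PL}_d(\Sigma)^k$ is the following problem. Given a sample $S$, find a set $P$ of at most $k$ patterns, with at most $d$ variables each, such that $S\subseteq L(P)$ and no $L\in\mathbf C$ satisfies $S\subseteq L\subsetneq L(P)$.

The next property is called *finite elasticity*.

**Theorem 1.** ([19, 16]) *Fix $m$. There are no infinite sequences of words $w_0,w_1,\dots$ and $m$-unions $L_1,L_2,\dots$ such that $\{w_0,\dots,w_{i-1}\}\subseteq L_i$ and $w_i\notin L_i$ for all $i\ge1$.*

It has two well-known consequences.

**Lemma 2.** *For every $m$ and every nonempty $L\subseteq\Sigma^+$, there is a sample $T\subseteq L$ such that every $m$-union containing $T$ contains $L$.*

**Proof.** Suppose not, and take $w_0\in L$. Given $w_0,\dots,w_{i-1}\in L$, choose an $m$-union $L_i$ that contains them and misses some $w_i\in L$. This contradicts Theorem 1. □

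**Proposition 3.** ([4, Section 2.2]) *If MINL for $\mathcal{PL}_d(\Sigma)^k$ is computable with an oracle $X$, then a consistent, conservative, $k$-bounded machine with oracle $X$ infers this class.*

**Proof.** The machine applies MINL to its current sample whenever it has no guess containing that sample. By Theorem 1, this happens finitely often. The last guess contains the target and is minimal over a subset of the target. Hence it defines the target. □

### 2.3 Separators

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial recursive functions, and put

$$A_i=\{e\mid\varphi_e(e)=i\}\qquad(i=0,1).$$

These sets are disjoint and recursively enumerable. A *separator* is a total function $\chi:\mathbb N\to\{0,1\}$ that takes the value $i$ on $A_i$. We use three standard facts.

1. No separator is computable, because $1-\chi$ differs from each $\varphi_e$ at $e$.
2. Every separator $\chi$ computes a total $\{0,1\}$-valued extension of each $\{0,1\}$-valued partial recursive function $\psi$. Indeed, take $\chi\circ f$, where $f$ is recursive and $\varphi_{f(j)}(y)=\psi(j)$ for all $y$.
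3. By the low basis theorem of Jockusch and Soare [13], some separator has Turing degree strictly below that of the halting problem.

An oracle that computes a separator is said to have *PA degree*.

## 3 Inference of Unions of String Pattern Languages

In this section we derive the main results from one combinatorial construction, which is carried out in Section 4.

### 3.1 Traps

We need languages that are easy to describe by a membership test but hard to describe by a few patterns.

**Definition 2.** An *$m$-trap* consists of a nonempty finite set $P_0$ of patterns, called its *base*, and a computable sequence $G_0,G_1,\dots$ of samples. The languages $U_e=L(P_0)\cup G_e$ must satisfy the following conditions.

- **(T1)** For each $e$, there is a one-variable pattern $p$ with $U_e=L(P_0)\cup L(p)$.
- **(T2)** There is an algorithm that, given $e$ and a set $P$ of at most $m$ patterns with $G_e\subseteq L(P)$, outputs $i\in\{0,1\}$ such that
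$$e\in A_i\ \Longrightarrow\ L(P)-U_e\text{ is infinite}.$$

Condition (T1) asserts only that $p$ exists. It does not ask that $p$ be computable from $e$.

**Lemma 4.** *Let $\sharp\Sigma\ge2$. There is a number $h$, depending only on $\Sigma$, such that for every $m\ge1$ there exist*

1. *an $m$-trap whose base consists of at most $h$ patterns with at most three variables each, and*
2. *an $m$-trap whose base is a single pattern with at most $5h+3$ variables.*

The proof is given in Section 4.

**Lemma 5.** *For every $m$-trap there is a computable sequence of samples $S_e\subseteq U_e$ with the following properties.*

1. *Every $m$-union containing $S_e$ contains $U_e$.*
2. *Suppose that an oracle $X$ computes, for every $e$, a set $P^e$ of at most $m$ patterns such that $S_e\subseteq L(P^e)$ and $L(P^e)-U_e$ is finite. Then $X$ computes a separator.*

**Proof.** Apply Lemma 2 to $L(P_0)$ to obtain $T$, and put $S_e=T\cup G_e$. The finite set $T$ does not depend on $e$, so this sequence is computable. An $m$-union containing $S_e$ contains both $L(P_0)$ and $G_e$. This proves (1).

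For (2), let $i(e)$ be the output of the algorithm in (T2) on $e$ and $P^e$. Since $L(P^e)-U_e$ is finite, we have $e\notin A_{i(e)}$. Hence $e\mapsto1-i(e)$ is a separator. □

### 3.2 Minimal Unions and Overgeneralization

Let $h$ be as in Lemma 4. We call a pair $(k,d)$ *large* if

$$k\ge2\ \text{ and }\ d\ge5h+3,\qquad\text{or}\qquad k\ge h+1\ \text{ and }\ d\ge3 .$$

In particular, $(k,\infty)$ is large for every $k\ge2$. If $(k,d)$ is large, then Lemma 4 and (T1) give, for every $m$, an $m$-trap all of whose languages $U_e$ belong to $\mathcal{PL}_d(\Sigma)^k$. The proofs below use this trap and the samples $S_e$ of Lemma 5.

The following two theorems are the main results.

**Theorem 6.** *Let $\sharp\Sigma\ge2$, let $(k,d)$ be large, and let $m\ge k$. Consider any algorithm that maps each sample $S$ to a set $P(S)$ of at most $m$ patterns with $S\subseteq L(P(S))$. Then there is a sample $S$ such that*

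1. *$\mathcal{PL}_d(\Sigma)^k$ has a least member $U$ containing $S$, and*
2. *$L(P(S))$ contains $U$ and infinitely many other words.*

*In particular, MINL for $\mathcal{PL}_d(\Sigma)^k$ is not computable.*

**Proof.** By Lemma 5(1), $U_e$ is the least member of the class containing $S_e$, and $U_e\subseteq L(P(S_e))$. If the difference were finite for every $e$, then Lemma 5(2) would give a computable separator. □

**Theorem 7.** *Let $\sharp\Sigma\ge2$ and let $(k,d)$ be large. For every $m$, every $m$-bounded machine that infers $\mathcal{PL}_d(\Sigma)^k$ overgeneralizes on a computable presentation of some language in this class. In particular, no $m$-bounded conservative machine infers the unions of two pattern languages.*

**Proof.** Let $M$ be such a machine. Membership in $U_e=L(P_0)\cup G_e$ is decidable uniformly in $e$, so we can compute a presentation of $U_e$ from $e$. Run $M$ on it until a guess $P^e$ with $S_e\subseteq L(P^e)$ appears. This condition is decidable, and it is eventually met because $M$ infers $U_e$.

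By Lemma 5(1), $L(P^e)\supseteq U_e$. If equality held for every $e$, then Lemma 5(2) would give a computable separator. □

Theorem 7 assumes neither consistency nor a bound on running time.

**Corollary 8.** *MINL for $\mathcal{PL}(\Sigma)^k$ is computable if and only if $k=1$ or $\sharp\Sigma=1$.*

**Proof.** Necessity follows from Theorem 6, and the case $k=1$ is due to Angluin [1].

Call a set $P$ of at most $k$ patterns a *candidate* for $S$ if $S\subseteq L(P)$ and no pattern in $P$ is longer than the longest word in $S$. Up to renaming variables, the candidates form a nonempty finite list computable from $S$. Every $k$-union containing $S$ contains the language of a candidate, since longer patterns generate no word of $S$ and can be dropped.

If $\sharp\Sigma=1$, pattern languages are effectively regular. We can then decide inclusion among the candidates and select a minimal one. □

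### 3.3 Oracles That Find a Minimal Union

We next show that computing a separator is the only obstruction. The upper bound refines inclusion to a linear order. A related idea appears in Ng and Shinohara [17], who compare covers by counting their short words.

**Theorem 9.** *Let $\sharp\Sigma\ge2$, let $(k,d)$ be large, and put $\mathbf C=\mathcal{PL}_d(\Sigma)^k$. The following are equivalent for an oracle $X$.*

1. *$X$ has PA degree.*
2. *MINL for $\mathbf C$ is computable with oracle $X$.*
3. *A consistent, conservative, $k$-bounded machine with oracle $X$ infers $\mathbf C$.*
4. *For some $m$, an $m$-bounded machine with oracle $X$ infers $\mathbf C$ without overgeneralizing.*

**Proof.** Proposition 3 gives (2)⇒(3), and (3)⇒(4) is immediate. The proof of Theorem 7, carried out with oracle $X$, gives (4)⇒(1).

For (1)⇒(2), order words by length and then alphabetically. Write $L\prec L'$ if $L\ne L'$ and the first word on which they differ belongs to $L'$. This is a linear order on languages, and $L\subsetneq L'$ implies $L\prec L'$.

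Define $\psi(P,P')$ to be $0$ if $L(P)\prec L(P')$, to be $1$ if $L(P')\prec L(P)$, and to be undefined otherwise. Then $\psi$ is partial recursive, so $X$ computes a total $\{0,1\}$-valued extension of it. This extension selects from any two sets of patterns one whose language is $\prec$-least.

Scan the candidates for $S$ from the proof of Corollary 8, restricted to patterns with at most $d$ variables, and always retain the selected one. The language of the last retained candidate is $\prec$-least among the candidates. It is therefore minimal among the members of $\mathbf C$ containing $S$. □

## 4 Constructing a Trap

In this section we prove Lemma 4. Fix distinct letters $a,b\in\Sigma$.

The idea follows the example in Section 1. For each $e$ we use two patterns $p_0$ and $p_1$, which put a variable near opposite ends of a long $b$-run. Apart from a common finite set, the base covers $L(p_i)$ unless $e\in A_{1-i}$. Thus at least one of the two patterns is always safe to use. A learner that covers the finite set must place a variable somewhere, and its position commits the learner to a claim that $e\notin A_0$ or that $e\notin A_1$.

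### 4.1 Coding Computations

We use the arithmetic coding of register machines due to Minsky [15] and Conway [8]. An instruction either increments a register, or tests a register and decrements it if it is positive. In each case it specifies the next state.

Fix a deterministic register machine with states $1,\dots,Q-2$, where $Q\ge5$ and $Q-2$ is the only halting state. Choose it so that, for $i=0,1$, when started in state $1+i$ with $e$ in the first register and zero in the others, it halts if and only if $e\in A_i$.

Assign distinct primes $\pi_1=2,\pi_2,\dots$ to the registers, and let $\Pi$ be their product. Put

$$K=2\Pi+1,\qquad \mu=Q\Pi,\qquad s=\mu+1 .$$

The configuration with state $\sigma$ and register contents $r_1,r_2,\dots$ has the *code* $QK\prod_j\pi_j^{r_j}+\sigma$. A residue $\rho\in\{0,\dots,\mu-1\}$ is *active* if $\rho\bmod Q$ is a nonhalting state. The coding has the following properties.

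- **(C1)** Distinct configurations have distinct codes. Every code exceeds $2\mu$, and no code is congruent to $-1$ modulo $Q$.
- **(C2)** For each active $\rho$ there are integers $\alpha_\rho\ge1$ and $\beta_\rho\ge0$ such that the successor of every code $\mu g+\rho$ is $\alpha_\rho g+\beta_\rho$.
- **(C3)** Put $E=E(e)=QK2^e$. The computation starting from the code $E+1+i$ halts if and only if $e\in A_i$.

Only (C2) needs an argument. Write $\rho=Q\rho'+\sigma$, so that $K\prod_j\pi_j^{r_j}=\Pi g+\rho'$. Since $K$ is coprime to $\Pi$, register $j$ is positive exactly when $\pi_j$ divides $\rho'$. Thus $\rho$ determines the next state. It also determines whether $\Pi g+\rho'$ is multiplied by some $\pi_j$, divided by some $\pi_j$ that divides $\rho'$, or left unchanged. This gives (C2).

Suppose that $e\in A_i$. Let $N_0=E+1+i,\ N_1,\dots,N_t$ be the codes in the halting computation, and let $\rho_\nu=N_\nu\bmod\mu$. The *history* of $e$ is the word

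$$H=a^{N_0}\,b^{\rho_0+1}\,a^{N_1}\,b^{\rho_1+1}\cdots b^{\rho_{t-1}+1}\,a^{N_t}.$$

Its $b$-runs are shorter than $s$. Its $a$-runs have pairwise different lengths, because a halting computation never repeats a configuration.

### 4.2 Patterns That Detect Errors

Given $m$, put $n=m+4s+4$. A *scheme* is a pattern in the variables $x,y,z$ in which variables may also be replaced by the empty word. We abbreviate

$$V=ax,\qquad W=axa .$$

Consider the following schemes.

- **(S1)** $a\,y\,c\,z$ for each $c\in\Sigma-\{a,b\}$, and $a\,y\,b^{3n+1}z$.
- **(S2)** $V\,y\,b^sV\,b\,z$.
- **(S3)** $V\,b\,y\,b^sV\,aaa\,z$.
- **(S4)** $V\,b^n\,y\,b^sV\,ab\,z$.
- **(S5)** $V\,b\,y\,b^sV\,aab\,z\,b^n$.
- **(S6)** $a\,y\,C\,z$ for each active $\rho$ and each of the following strings $C$, where $\alpha=\alpha_\rho$ and $\beta=\beta_\rho$:
  - (a) $b\,W^\mu a^\rho\,b^j a$ for $1\le j\le\rho$, and $b\,W^\mu a^\rho\,b^{\rho+2}$;
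  - (b) $b\,W^\mu a^\rho\,b^{\rho+1}\,W^\alpha a^{\beta+1}$;
  - (c) $a^\mu\,W^\mu a^\rho\,b^{\rho+1}\,W^\alpha a^{\beta+j}\,b$ for $0\le j<\alpha$;
  - (d) $a\,b^{\rho+1}a^j\,b$ for $1\le j<2\alpha+\beta$.

Replace each scheme by the eight patterns obtained by deleting the variables in a subset of $\{x,y,z\}$. Together these generate exactly the words that match the scheme. Let $\gamma_1,\dots,\gamma_h$ be the resulting list, with repetitions allowed, and let $\Gamma$ be its set of members. The number $h$ does not depend on $m$. Each $\gamma_i$ has at most three variables and begins with $a$.

For each $e$, with $E=E(e)$, define

$$p_0=a^E\,b^{n+s}\,x\,b^{s+1},\qquad p_1=a^E\,b^{s+1}\,x\,b^{n+s},$$

$$F_e=\{a^Eb^j\mid n+2s+2\le j\le3n\}.$$

**Lemma 10.** *If $e\notin A_{1-i}$, then $F_e\subseteq L(p_i)\subseteq L(\Gamma)\cup F_e$.*

**Proof.** The first inclusion is clear. Suppose that $w\in L(p_i)$ lies outside $L(\Gamma)\cup F_e$. We show that $e\in A_{1-i}$.

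By (S1), $w$ uses only $a$ and $b$, and has no $b$-run longer than $3n$. Since $w\notin F_e$, it has the form

$$w=a^E\,b^{j}\,a^{N_0}b^{j_0}\,a^{N_1}b^{j_1}\cdots a^{N_t}b^{j_t},$$

where $t\ge0$, all exponents are positive, and $j,j_t\ge s+1$.

If $N_0\le E$, then $w$ matches (S2) with $V=a^{N_0}$. If $N_0\ge E+3$, it matches (S3) with $V=a^E$. Hence $N_0\in\{E+1,E+2\}$. When $i=0$, we have $j\ge n+s$, so (S4) excludes $N_0=E+1$. When $i=1$, we have $j_t\ge n+s$, so (S5) excludes $N_0=E+2$. In both cases $N_0=E+1+(1-i)$.

Now suppose that $N_\nu$ is a nonhalting code. Write $N_\nu=\mu g+\rho$, where $\rho$ is active and $g\ge2$. If $j_\nu\le\rho$, then $\nu<t$, and $w$ matches a scheme of the first kind in (S6a) with $W=a^g$. If $j_\nu\ge\rho+2$, it matches the one of the second kind. Therefore $j_\nu=\rho+1<s$, and $\nu<t$.

There are three ways in which $N_{\nu+1}$ could differ from $\alpha g+\beta$.

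- If $N_{\nu+1}>\alpha g+\beta$, then $w$ matches (S6b) with $W=a^g$.
- If $N_{\nu+1}<2\alpha+\beta$, then $w$ matches (S6d).
- If $2\alpha+\beta\le N_{\nu+1}<\alpha g+\beta$, write $N_{\nu+1}=\alpha g'+\beta+j'$ with $2\le g'<g$ and $0\le j'<\alpha$. Then $w$ matches (S6c) with $W=a^{g'}$.

So $N_{\nu+1}$ is the successor of $N_\nu$. Since $w$ is finite, some $N_\nu$ is a halting code. By (C3), $e\in A_{1-i}$. □

Conversely, the schemes do not match correct words, however many copies of the history they contain.

**Lemma 11.** *The following words do not belong to $L(\Gamma)$.*

1. *The words $a^Eb^j$ with $1\le j\le3n$.*
2. *For $e\in A_i$ with history $H$, the words*
$$w=a^E\,b^{j_0}\,H\,b^{j_1}\,H\cdots H\,b^{j_f}$$
*such that $f\ge1$, $s\le j_\nu\le3n$ for all $\nu$, and in addition $j_0<n$ if $i=0$, and $j_f<n$ if $i=1$.*

**Proof.** None of these words matches (S1). All other schemes contain $ba$, which proves (1). For (2), assume that $w$ matches one of the other schemes, and let $V$ and $W$ denote their values in the match.

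Consider (S2)–(S5). The first occurrence of $V$ is a prefix of $w$. The second follows $b^s$ and begins with $a$, so it starts where a copy of $H$ starts. Since $w$ begins with $a^Eb$ and $H$ begins with $a^{E+1}$, we obtain $V=a^g$ with $g\le E$.

Scheme (S2) then gives $N_0\le E$, which is false. In the other three schemes the first $V$ is followed by $b$, so $g=E$. Scheme (S3) gives $N_0\ge E+3$. Scheme (S4) gives $i=0$ and $j_0\ge n$. Scheme (S5) gives $i=1$ and $j_f\ge n$. Each of these is false.

It remains to consider (S6).

**Claim 1.** In a match of (S6a), (S6b) or (S6c), we have $W\in a^+$.

*Proof.* The word $W$ begins and ends with $a$, the word $W^3$ occurs in $w$, and some occurrence of $W$ is preceded by $b$.

Suppose first that $W$ contains $b^s$. Let $W_0$ be the prefix of $W$ before its first $b$-run of length at least $s$. In every occurrence of $W$, this prefix is a suffix of the initial $a^E$ or of a copy of $H$. In the second factor of $W^3$, it is preceded by $a$ and lies to the right of some $b$. Hence $aW_0$ is a suffix of $H$. In the occurrence of $W$ preceded by $b$, the prefix $W_0$ again lies outside the initial $a^E$. It is therefore a suffix of a copy of $H$, and so is preceded by $a$. This is a contradiction.

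Thus $W^3$ does not contain $b^s$, and it lies within the initial $a^E$ or within one copy of $H$. If $W$ contained $b$, the two junctions in $W^3$ would give two different $a$-runs of $H$ with equal length. This is impossible, and the claim follows.

Write $W=a^g$. In (S6a) and (S6b), the factor $W^\mu a^\rho$ is an entire $a$-run of a copy of $H$. Its length $\mu g+\rho$ is a nonhalting code, so it is followed in $w$ by $b^{\rho+1}a^{\alpha g+\beta}b$. This excludes both cases.

In (S6c) and (S6d), the factor $b^{\rho+1}$ is an entire $b$-run shorter than $s$. It therefore lies in a copy of $H$, between $a$-runs of lengths $\mu g^*+\rho$ and $\alpha g^*+\beta$ for some $g^*\ge2$. This excludes (S6d). In (S6c), the left run gives $g^*\ge g+1$, whereas the right run gives $\alpha g^*=\alpha g+j<\alpha(g+1)$. This is again a contradiction. □

### 4.3 Merging the Patterns into One

Rename variables so that $\gamma_1,\dots,\gamma_h$ have disjoint sets of variables. Choose words $\delta_i\in L(\gamma_i)$, and put

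$$D_i=b^4\;bab\,\delta_i\,bab\;b,\qquad D=D_1\cdots D_h .$$

Choose $\ell\equiv-1\pmod Q$ greater than every $|\delta_i|$, and put $\ell'=\ell+Q$. With new variables $\tau,\tau',\xi_1,\dots,\xi_h,\eta_1,\dots,\eta_{h+1}$, define

$$
\begin{aligned}
q_{\rm head}&=(b\tau)^2\,(b\xi_1)\cdots(b\xi_h)\,(b\tau')^2\,b,\\
q_i&=b\,\eta_i\,b\,\xi_i\;bab\,\gamma_i\,bab\;\xi_i\qquad(1\le i\le h),\\
q&=q_{\rm head}\;a^{\ell'}\;q_1\cdots q_h\;b\,\eta_{h+1}.
\end{aligned}
$$

The pattern $q$ has at most $5h+3$ variables. We also define the words

$$u=b^{2h+3}\,a^\ell\,b^{2h+3}\;a^{\ell'}\;D\,a^\ell\,bab,\qquad v=bab\,a^\ell\,D\,bb .$$

**Lemma 12.**

1. *If $w\in L(\Gamma)$, then $uwv\in L(q)$.*
2. *Let $R_1,\dots,R_7$ be words that begin and end with $b$ and have no $a$-run of length $\ell$ or $\ell'$. Suppose also that $R_4,R_5,R_6$ have no $a$-run of length $1$. If*
$$R_1\,a^\ell\,R_2\,a^{\ell'}\,R_3\,a^\ell\,R_4\,a\,R_5\,a\,R_6\,a^\ell\,R_7\in L(q),$$
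*then $R_5\in b\,L(\Gamma)\,b$.*

**Proof.** (1) Let $w\in L(\gamma_i)$. Map $\gamma_i$ to $w$ and $\xi_i$ to $a^\ell$. For $j\ne i$, map $\gamma_j$ to $\delta_j$ and $\xi_j$ to $b$. Map $\tau$ to $b^{h-i+1}$ and $\tau'$ to $b^i$. Then $q_{\rm head}$ becomes $b^{2h+3}a^\ell b^{2h+3}$.

Choose the values of $\eta_i$ and $\eta_{i+1}$ so that

$$b\,\eta_i\,b\mapsto D_i\cdots D_h,\qquad b\,\eta_{i+1}\mapsto D_1\cdots D_i\,bb,$$

and map every other $\eta_j$ to $b$. All values are nonempty. The part of $q$ after $a^{\ell'}$ becomes $D\,a^\ell\,bab\,w\,bab\,a^\ell\,D\,bb$, as required.

(2) Let $\theta(q)$ be the displayed word. It has only one $a$-run of length $\ell'$. The constant factor $b\,a^{\ell'}b$ of $q$ must match there, so $\theta(q_{\rm head})=R_1a^\ell R_2$.

All constants of $q_{\rm head}$ are $b$, and each of its variables stands between two of them. The unique $a$-run of length $\ell$ in $R_1a^\ell R_2$ therefore lies within the value of one variable. This variable is not $\tau$ or $\tau'$, since its other occurrence would produce a second such run. Thus it is some $\xi_i$.

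The two occurrences of $\xi_i$ in $q_i$ also stand between letters $b$ of $q$. Each therefore contains an $a$-run of $\theta(q)$ of length $\ell$ to the right of $a^{\ell'}$. There are only two such runs, so $bab\,\theta(\gamma_i)\,bab$ is a factor of $R_4\,a\,R_5\,a\,R_6$. This last word has exactly two $a$-runs of length $1$. Hence $R_5=b\,\theta(\gamma_i)\,b$. □

### 4.4 Proof of Lemma 4

We treat the two traps together.

- *Case 1.* Let $P_0=\Gamma$, and let $\bar u$ and $\bar v$ be empty.
- *Case 2.* Let $P_0=\{q\}$, $\bar u=u$ and $\bar v=v$.

In both cases put $G_e=\bar u\,F_e\,\bar v$. None of $P_0,\bar u,\bar v$ depends on $e$.

**Condition (T1).** In both cases $\bar u\,L(\Gamma)\,\bar v\subseteq L(P_0)$; in Case 2 this is Lemma 12(1). Since $A_0$ and $A_1$ are disjoint, there is an $i$ with $e\notin A_{1-i}$. Lemma 10 now gives

$$U_e=L(P_0)\cup G_e=L(P_0)\cup L(\bar u\,p_i\,\bar v).$$

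**Condition (T2).** Write $w_j=\bar u\,a^Eb^j\,\bar v$. Call the $b$-run following the displayed $a^E$ the *central run*. Its length is $j$ in Case 1 and $j+1$ in Case 2. The following algorithm receives $e$ and a set $P$ of at most $m$ patterns with $G_e\subseteq L(P)$.

**Algorithm 1.**

1. Find $r\in P$ and integers $j',j$ with $n+2s+2\le j'<j\le2n-2s-2$ such that $w_{j'},w_j\in L(r)$.
2. Find a substitution $\theta$ with $\theta(r)=w_j$, and a variable $x$ of $r$ such that $\theta(x)$ contains $b$.
3. Mark one letter $b$ in $\theta(x)$. This marks one position of $w_j$ for each occurrence of $x$ in $r$.
4. If the central run has no mark, output $0$. Otherwise, let its first marked letter be its $t$-th letter. Output $0$ if $t+s<n$, and $1$ otherwise.

The interval in Step 1 contains $n-4s-3=m+1$ integers, and the corresponding words belong to $G_e$. So Step 1 succeeds by the pigeonhole principle. The pattern $r$ has at most as many letters $b$ as $w_{j'}$, and hence fewer than $w_j$. So Step 2 succeeds as well. If the output is $1$, then $t\ge n-s$, and therefore

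$$j-t+s+1<n. \tag{$*$}$$

Let $i$ be the output, and suppose that $e\in A_i$, with history $H$. For $g\ge1$, put

$$\omega_g=b^{s+1}\,(H\,b^{s+1})^g,$$

and let $\tilde w_g$ be obtained from $w_j$ by replacing every marked letter by $\omega_g$. Making the same replacement in $\theta(x)$ shows that $\tilde w_g\in L(r)$. The words $\tilde w_g$ are pairwise different. They have more letters $a$ than the words of $G_e$, so they lie outside $G_e$. It remains to show that $\tilde w_g\notin L(P_0)$.

Let $w'$ be the word into which the replacement turns $a^E$ together with the central run, with the last letter removed in Case 2. If the central run has no mark, then $w'=a^Eb^j$. Otherwise

$$w'=a^E\,b^{j_0}\,H\,b^{j_1}\cdots H\,b^{j_f}$$

for some $f\ge1$, where

$$s\le j_\nu\le j+2s+3\le3n,\qquad j_0\le t+s,\qquad j_f\le j-t+s+1 .$$

If $i=0$, Step 4 gives $j_0<n$. If $i=1$, then $(*)$ gives $j_f<n$. With or without a mark, Lemma 11 therefore shows that $w'\notin L(\Gamma)$.

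In Case 1 we have $\tilde w_g=w'$, and the proof is complete.

In Case 2, the word $w_j$ has the form displayed in Lemma 12(2), with

$$R_1=R_2=b^{2h+3},\quad R_3=D,\quad R_4=R_6=b,\quad R_5=b\,a^Eb^{j+1},\quad R_7=Dbb .$$

These words satisfy the hypotheses of that lemma, because the $a$-runs of $D$ are shorter than $\ell$ and $E$ is a positive multiple of $Q$. Replacing letters $b$ by $\omega_g$ preserves the hypotheses. Indeed, $\omega_g$ begins and ends with $b$, and by (C1) it has no $a$-run of length $1$, $\ell$ or $\ell'$.

After the replacement, $R_5$ is either $b\,w'\,b$ or $\omega_g\,w'\,b$. The first is not in $b\,L(\Gamma)\,b$ because $w'\notin L(\Gamma)$. The second is not in $b\,L(\Gamma)\,b$ because it begins with $bb$, while every word of $L(\Gamma)$ begins with $a$. By Lemma 12(2), $\tilde w_g\notin L(q)$.

Thus $L(P)-U_e$ is infinite in both cases. This proves (T2) and Lemma 4. □

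## 5 Discussions

We have shown that the method of minimal unions, which is efficient for tree patterns, cannot be carried out for string patterns with any amount of time. Finite elasticity guarantees that a finite sample eventually determines the target as the least union containing it. It does not guarantee that patterns defining this union can be found.

The difficulty lies in writing the answer as patterns. In the proof of Theorem 9, membership of a word $w$ in the $\prec$-least candidate language can be decided without an oracle, by comparing the candidates on the words up to $w$. A membership program for a minimal union is therefore computable from the sample. By the argument of Proposition 3, conservative inference becomes possible if such programs are accepted as guesses.

Two questions remain open. The first is whether minimal unions of two-variable patterns are computable, the case between Wright's algorithm for one variable and Theorem 6 for three. The second is whether conservative inference is possible when a guess may be a finite set of patterns of unbounded size.
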